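# Max-Min Fair Sensor Scheduling with Selfish Sensors: The Price of Truthfulness and the Value of Spare Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-min fair sensor schedule is computed from error curves that only the sensors know, and it rewards a sensor for exaggerating them. We determine how much fairness is lost when honest reporting must be a dominant strategy in expectation. The scheduler may randomize, add noise to the estimates, and use $1+\varepsilon$ times the bandwidth of the fair benchmark. For $n$ agents with continuous nonincreasing cost curves, the best ratio between the largest expected cost and the fair optimum is exactly $n$ when $\varepsilon=0$. For every $\varepsilon>0$ it is of order $1+\ln(1+nL)/L$, where $(e^L-1)/L=1+\varepsilon$. For bounded $\varepsilon$ it is asymptotic to $\ln(1+nL)/L$ whenever $n\varepsilon\to0$ or $n\varepsilon\to\infty$. Any fixed fraction of spare bandwidth therefore reduces the loss from $n$ to $(1+o(1))\ln n/L$. The last formula is also sharp for linear Gaussian processes at every fixed bandwidth, for schedulers that do not audit the transmitted data. The logarithm remains necessary in the general problem even if monetary transfers are free.

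## I. Introduction

Sensors that share a wireless channel compete for transmissions to a remote estimator. Wu, Ren, Hong and Shi [1] observed that a sensor with its own interests may not accept a schedule that minimizes the total error. They proposed to minimize the largest error instead. Building on single-sensor results of the kind in [2], they gave an algorithm that moves bandwidth toward sensors with high costs. Later work interpolates between fairness and efficiency [3].

Self-interest also creates a difficulty for this solution. The allocator learns the costs from the sensors, and a sensor that overstates its process noise receives more bandwidth. A fair schedule for selfish sensors must make honest reporting optimal. Remote estimation offers an instrument for this that needs no money: adding independent noise of variance $p$ to an estimate raises its mean-square error by exactly $p$. This penalty is itself part of the error that we wish to keep small. We ask how close to the fair optimum a truthful scheduler can come.

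The closest earlier results concern min-max objectives in mechanism design. The Vickrey–Clarke–Groves (VCG) mechanism approximates any such objective within a factor $n$ [4], [5]. Among deterministic mechanisms this is optimal for unrelated machines [6] and for min-max paths [7]. A lower bound of $(n+1)/2$ for randomized scheduling on unrelated machines was proved recently [8]–[10]. These lower bounds use many distinct tasks or edges, whereas sensors share a single divisible resource.

Penalties that count against the objective are known as money burning, which was studied for total surplus in [11]. Truthful approximation of proportional fairness by discarding resources appears in [12]. Exact max-min mechanisms for a different class of environments appear in [13]. Comparison with a benchmark that has fewer resources is standard in scheduling [14], and augmentation in Bayesian mechanism design for scheduling is considered in [15]. We know of no earlier result that determines how spare capacity changes the truthful approximability of a min-max objective.

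The contributions are the following.

1. For the general allocation problem we determine the optimal truthful ratio up to an absolute constant, for all $n$ and $\varepsilon$. It is exactly $n$ at $\varepsilon=0$. For bounded $\varepsilon$ we obtain the leading constant on both sides of the transition at $\varepsilon\asymp1/n$ (**Theorem 1**). For fixed $\varepsilon>0$, the same upper bound holds on every compact convex down-closed rate region (**Theorem 2**).
2. If penalties are replaced by monetary transfers that do not count against fairness, the optimal ratio is $\Theta(\ln n/(\varepsilon\ln(1/\varepsilon)))$ for $n^{-c}\le\varepsilon\le1/2$ and fixed $c<1$. Without spare bandwidth it is $\Omega(n/\ln n)$, and it is exactly $n$ for deterministic mechanisms (**Theorem 5**).
3. For linear Gaussian processes, we prove the same sharp asymptotics at every fixed bandwidth when $\varepsilon$ is bounded and $n\varepsilon\to\infty$, and a linear lower bound when $\varepsilon=0$ (**Theorem 6**). These lower bounds concern schedulers that act on reports and do not audit packets. We also treat the per-step constraint raised in [1]: a mechanism with average bandwidth $W$ can be implemented, with the same ratio, using at most $W+2\sqrt W+2$ transmissions in every step (**Theorem 7**).

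Our mechanisms price bandwidth by the residual problem of the other agents, as in VCG and in Ausubel's clinching auction [16]. Randomly shifted geometric grids are a familiar device; see, for example, [17]. The lower bound sums local incentive constraints, in the tradition of [18].

Section II treats the general allocation problem, and Section III applies it to sensor scheduling. Section IV gives a numerical example, and Section V concludes.

*Notations:* We write $x_+=\max\{x,0\}$. Bold letters denote vectors, and a maximum over an empty set is zero. Let $\kappa(x)=(e^x-1)/x=\int_0^1e^{xu}\,du$, with $\kappa(0)=1$. For $x,y\ge0$,

$$\kappa(x)\kappa(y)\le\kappa(x+y),\qquad 1+\tfrac x2\le\kappa(x)\le e^x,\qquad \kappa(x)-1\le\tfrac x2\kappa(x).\tag{1}$$

The first inequality is Chebyshev's integral inequality, and the others follow from power series. For $\varepsilon\ge0$, define $L=L(\varepsilon)$ by $\kappa(L)=1+\varepsilon$. By (1), $\ln(1+\varepsilon)\le L\le2\varepsilon$.

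## II. The Truthful Fair Resource Allocation Problem

### A. Max-Min Fair Allocation with Private Costs

There are $n\ge2$ agents and a budget $R>0$. Let $\mathcal J$ be the class of continuous nonincreasing functions $J:[0,\infty)\to[0,\infty]$ that are finite on $(0,\infty)$. Agent $i$ privately knows its cost curve $J_i\in\mathcal J$. As in [1], the fair value is

$$V=V(\boldsymbol J;R)=\min\Big\{\max_iJ_i(r_i):\ \boldsymbol r\ge0,\ \sum_ir_i\le R\Big\}.$$

**Definition 1.** A *mechanism with spare fraction $\varepsilon$* maps each profile of reported curves to random rates $r_i\ge0$ and penalties $p_i\ge0$, with $\sum_i\mathbb E[r_i]\le(1+\varepsilon)R$. The cost of agent $i$ is $\mathbb E[J_i(r_i)+p_i]$. The mechanism is *truthful* if reporting $J_i$ minimizes this cost, whatever the others report. It has *ratio* $\alpha$ if, at every honestly reported profile, every agent's cost is at most $\alpha V(\boldsymbol J;R)$.

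**Problem 1.** Find the infimum $\alpha^\star(n,\varepsilon)$ of the ratios of truthful mechanisms on $\mathcal J$.

Rescaling the rate axis shows that $\alpha^\star$ does not depend on $R$. We first show that penalties are needed.

**Proposition 1.** *If $1+\varepsilon<n$, no truthful mechanism on $\mathcal J$ with $p_i\equiv0$ has a finite ratio.*

*Proof.* Let every agent have $J(r)=r^{-s}$, where $s>0$. Some agent $i$ has $\mathbb E[r_i]\le(1+\varepsilon)R/n$, so $\mathbb E[J(r_i)]\ge((1+\varepsilon)R/n)^{-s}$. Replace its curve by $wJ$. The two curves rank lotteries in the same way, so truthfulness leaves $\mathbb E[J(r_i)]$ unchanged. As $w\to\infty$, we have $V/w\to R^{-s}$. The ratio is therefore at least $(n/(1+\varepsilon))^s$, for every $s$. ∎

Put

$$f(n,\varepsilon)=\frac{\ln(1+nL)}{L},\qquad f(n,0)=n .$$

**Theorem 1.** *The optimal ratio has the following properties:*

1. *$\alpha^\star(n,0)=n$;*
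2. *$f/4\le\alpha^\star\le1+9f$ for all $n\ge2$ and $\varepsilon\ge0$;*
3. *$\alpha^\star/f\to1$ along every sequence on which $\varepsilon$ is bounded and either $n\varepsilon\to0$ or $n\varepsilon\to\infty$.*

*In particular, $\alpha^\star(n,\varepsilon)=(1+o(1))\ln n/L(\varepsilon)$ for fixed $\varepsilon>0$.*

The next two subsections prove this theorem.

### B. Ladder Mechanisms

A *menu* for agent $i$ is a set of outcomes that depends only on the other reports and on a random seed. Giving each agent the best item of its menu, according to its own report, is truthful.

For example, the VCG menu offers each rate $r\le R$ at penalty

$$\min\Big\{\sum_{j\ne i}J_j(r_j):\ \sum_{j\ne i}r_j\le R-r\Big\}.$$

An allocation that minimizes the total cost gives each agent a best item. Each agent's cost then equals the minimum total, which is at most $nV$. Hence

$$\alpha^\star(n,\varepsilon)\le n.\tag{2}$$

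To do better, we offer only a sparse ladder of rates. For $a,\ell>0$ and $u$ uniform on $(0,1]$, the *rungs* are

$$g_k=a\big(e^{\ell(k+u)}-1\big),\qquad k=0,1,\dots$$

Let $k(r)$ be the least $k$ with $g_k>r$, and put $x=\ln(1+r/a)/\ell$. Then $k(r)=\lfloor x-u\rfloor+1$, and $k(r)+u-x$ is uniform on $(0,1]$. Thus

$$\mathbb E[k(r)]=\frac{\ln(1+r/a)}{\ell},\qquad \mathbb E[g_{k(r)}]=\kappa(\ell)r+(\kappa(\ell)-1)a.\tag{3}$$

A fee of $V$ per rung would stop each agent at or before the first rung above its fair rate. However, $V$ depends on the agent's own report. The next lemma provides a substitute that does not.

The lemma holds for any compact convex down-closed region $\mathcal R\subset\mathbb R_+^n$ with $\rho_i:=\max_{\boldsymbol r\in\mathcal R}r_i>0$. For such a region, let $V$ be the min-max value over $\mathcal R$, and define

$$\mu_i(g)=\min\Big\{\max_{j\ne i}J_j(r_j):\ \boldsymbol r\in\mathcal R,\ r_i=g\Big\},$$

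with $\mu_i(g)=\infty$ for $g>\rho_i$. This function is nondecreasing and does not depend on $J_i$.

**Lemma 1.** *There is a fair allocation $\boldsymbol r^\circ\in\mathcal R$ such that, for every $i$, we have $\mu_i(g)\le V$ for $g\le r_i^\circ$ and $\mu_i(g)\ge V$ for $g>r_i^\circ$.*

*Proof.* Every fair allocation $\boldsymbol r^\star$ has the first property. Suppose that the second fails for agent $i$, so that $t:=\sup\{g:\mu_i(g)<V\}>r_i^\star$. Choose allocations $\boldsymbol r^{(s)}\in\mathcal R$ with $r_i^{(s)}\to t$ and $J_j(r_j^{(s)})<V$ for all $j\neq i$. Let $\boldsymbol r^\circ$ be a limit point.

This point is fair, by continuity and because $J_i(t)\le J_i(r_i^\star)\le V$. It has the second property for $i$ by the definition of $t$. If $j\ne i$ and $g>r_j^\circ$, then $g>r_j^{(s)}$ for some $s$, so $J_j(g)<V$. Optimality of $V$ then forces $\mu_j(g)\ge V$. ∎

**Theorem 2.** *Let $\mathcal R$ be any such region. Let $\varepsilon,\eta>0$, and define $\ell$ by $\kappa(\ell)=1+\varepsilon/(1+\eta)$. There is a truthful mechanism with $\mathbb E[\boldsymbol r]\in(1+\varepsilon)\mathcal R$ and ratio*

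$$1+\frac{\ln(1+n/\eta)}{\ell}.$$

*For fixed $\varepsilon$ and $\eta=1/\ln n$, this is $(1+o(1))\ln n/L$.*

*Proof.* Give agent $i$ the ladder with $a=\eta\rho_i/n$. Offer rung $k$ at penalty

$$P_i(k)=\sum_{j=0}^{k-1}\mu_i(g_j),\tag{4}$$

omitting rungs with infinite penalty. Select the lowest best rung.

Put $k^\circ=k(r_i^\circ)$. By Lemma 1, rung $k^\circ$ has penalty at most $k^\circ V$, and $J_i(g_{k^\circ})\le V$. Every higher rung adds at least $V$ to the penalty and saves at most $V$. The selected rate is therefore at most $g_{k^\circ}$, and the cost is at most $(1+k^\circ)V$.

Equation (3) gives the ratio. It also gives

$$\mathbb E[\boldsymbol r]\le\kappa(\ell)\boldsymbol r^\circ+\eta(\kappa(\ell)-1)\boldsymbol\rho/n.$$

By convexity and down-closure, $\boldsymbol\rho/n\in\mathcal R$. The two coefficients sum to $1+\varepsilon$, so $\mathbb E[\boldsymbol r]\in(1+\varepsilon)\mathcal R$. ∎

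From now on we return to the budget constraint of Section II-A. When $\varepsilon$ decreases polynomially in $n$, the ladder above is longer than necessary. Only a few agents can need large rates, so its upper part can be replaced by a VCG-type menu.

**Theorem 3.** *For every $0<\ell<L$,*

$$\alpha^\star(n,\varepsilon)\le1+\left(\sqrt{\frac{\ln(1+n\ell/2)}{\ell}}+\frac{2}{\sqrt{L-\ell}}\right)^2 .$$

*Proof.* Set

$$m=\frac4{L-\ell},\quad h=\frac Rm,\quad a=\frac{2h}{n\ell},\quad N=\frac{\ln(1+n\ell/2)}\ell,\quad C=1+\sqrt{mN}.$$

By (3), $\mathbb E[k(h)]=N$.

A *plan* consists of an allocation and a set $B$ of agents, with $r_j\ge h$ for $j\in B$ and $r_j\le h$ for $j\notin B$. Its value is

$$C\max_{j\notin B}J_j(r_j)+\sum_{j\in B}J_j(r_j).$$

Let $(\boldsymbol r^\circ,B^\circ)$ be a plan of least value $\Phi$ among those with total rate at most $R+h$. Let $\Phi_{-i}(x)$ be the least value of a plan for the agents other than $i$ with total rate at most $x$. These minima exist by compactness. Put $\psi_i=\Phi_{-i}(R)/C$. A fair allocation has at most $m$ rates above $h$, so

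$$\Phi\le(C+m)V,\qquad \psi_i\le(C+m)V/C.\tag{5}$$

The menu of agent $i$ contains two kinds of items:

- *low items*, with rate $\min\{g_k,h\}$ and penalty $k\psi_i$, for $0\le k\le k(h)$;
- *high items*, with rate $r\in[h,R+h]$ and penalty $k(h)\psi_i+\Phi_{-i}(R+h-r)$.

It does not depend on $J_i$. Inserting agent $i$ into a plan for the others gives

$$J_i(r)+\Phi_{-i}(R+h-r)\ge\Phi\qquad(h\le r\le R+h),\tag{6}$$

$$J_i(r)+\psi_i\ge\Phi/C\qquad(0\le r\le h).\tag{7}$$

Suppose that $i\in B^\circ$. Then (6) is an equality at $r_i^\circ$, so this is a best high item, with cost $\Phi+k(h)\psi_i$. Every low item has rate at most $h\le r_i^\circ$. Hence some best item has rate at most $r_i^\circ$.

Suppose that $i\notin B^\circ$, and put $k^\circ=k(r_i^\circ)\le k(h)$. Since $J_i(r_i^\circ)\le\Phi/C$, low item $k^\circ$ costs at most $\Phi/C+k^\circ\psi_i$. By (7), every later low item costs at least this amount. By (6) and $C\ge1$, so does every high item. Hence some best item is a low item with index at most $k^\circ$.

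In both cases we select a best item with rate at most $g_{k(r_i^\circ)}$. Its cost is at most $\Phi+k(h)\psi_i$. By (5), the expected cost is at most

$$(C+m)(1+N/C)V\le\big(1+(\sqrt N+\sqrt m)^2\big)V.$$

Finally, (1) and (3) bound the expected total rate by

$$\kappa(\ell)(R+h)+(\kappa(\ell)-1)na\le\kappa(\ell)(R+2h)=\kappa(\ell)\Big(1+\frac{L-\ell}2\Big)R\le\kappa(L)R.\qquad∎$$

### C. A Matching Lower Bound

We call $r\mapsto(t-r)_+$ the *hinge at $t$*. The hard curves are built by adding hinges one at a time. Truthfulness makes each addition raise the agent's cost by at least the shortfall of its expected rate below the new hinge. The budget forces these shortfalls to be large on average.

**Theorem 4.** *Let $\varepsilon\ge0$ and $D,\gamma>0$. Let $\mathcal H$ consist of the finite sums, including the empty sum, of hinges at points of $(0,\ e^{L+\gamma}(D+1/n)R]$. Every truthful mechanism on $\mathcal H$ with spare fraction $\varepsilon$ has ratio*

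$$\alpha\ge\frac{\ln(1+nD)}{(L+\gamma)(1+D/\gamma)}.\tag{8}$$

*Consequently,*

$$\alpha^\star(n,\varepsilon)\ge\sup_{D>0}\frac{\ln(1+nD)}{(\sqrt L+\sqrt D)^2}.\tag{9}$$

*Proof.* By rescaling, the given mechanism provides one for every budget, on the correspondingly rescaled class. Put $x=L+\gamma$ and $v=x-1+e^{-x}$. The proof has three steps.

*Step 1: profiles and budgets.* For a large integer $T$, let $T'=\lfloor T(1+nD)\rfloor$, $\mathcal K=\{T,\dots,T'\}$ and $G=\sum_{j\in\mathcal K}1/j$. Define

$$J^k(r)=\sum_{j=k}^{T'}(1/j-r)_+\quad(k\in\mathcal K),\qquad J^{T'+1}=0.$$

For $\boldsymbol k\in\mathcal K^n$, give agent $i$ the curve $J^{k_i}$, and put $S(\boldsymbol k)=\sum_i1/k_i$.

Choose $z$ uniformly in $[0,\gamma)$. Let $R(\boldsymbol k)$ be the least element of $\{e^{z+\gamma j}:j\in\mathbb Z\}$ that is at least $e^{-x}S(\boldsymbol k)$. Then

$$\mathbb E_z[R(\boldsymbol k)]=\kappa(\gamma)e^{-x}S(\boldsymbol k).\tag{10}$$

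Since $S(\boldsymbol k)\ge n/T'$, we have $1/T\le e^x(D+1/n)R(\boldsymbol k)$. All our curves are therefore admissible at each of these budgets.

The rates $r_i=e^{-x}/k_i$ are feasible at budget $R(\boldsymbol k)$. Comparing the sum with an integral gives

$$J^k(e^{-x}/k)\le\frac1k+\int_k^{ke^x}\Big(\frac1t-\frac{e^{-x}}k\Big)dt=\frac1k+v.$$

The fair value of profile $\boldsymbol k$ at budget $R(\boldsymbol k)$ is thus at most $v_T:=v+1/T$.

*Step 2: incentive constraints along a line.* Fix $z$. A *line* is a set of profiles in which only one coordinate $k_i$ varies, over all of $\mathcal K$. The budget is monotone along a line, so the line splits into maximal *runs* of constant budget.

Within a run, the mechanism and the other reports are fixed. Let $U(J)$ be the cost of agent $i$ when it has and reports the curve $J$. Let $\bar r_i(\boldsymbol k)$ be its expected rate at profile $\boldsymbol k$. An agent with curve $J^{k_i+1}$ may report $J^{k_i}$, so

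$$U(J^{k_i})-U(J^{k_i+1})\ge\mathbb E[(1/k_i-r_i)_+]\ge1/k_i-\bar r_i(\boldsymbol k).$$

An agent with the zero curve may report any $J$, so $U(0)\le U(J)$. On a run with first index $s$, telescoping gives

$$\sum_{\text{run}}\big(1/k_i-\bar r_i(\boldsymbol k)\big)\le U(J^s)-U(0).\tag{11}$$

Let $\Delta$ bound the right side of (11) for all runs and all $z$.

*Step 3: averaging.* Along a line, the largest and smallest values of $S$ have ratio at most $(n-1+T'/T)/n\le1+D$. So $\ln S$ varies by at most $D$, and the expected number of runs on the line is at most $1+D/\gamma$.

Sum (11) over all runs of all $n|\mathcal K|^{n-1}$ lines. By the budget constraint, the left side is at least $\sum_{\boldsymbol k}(S(\boldsymbol k)-\kappa(L)R(\boldsymbol k))$. Average over $z$, and use (10) together with $\sum_{\boldsymbol k}S(\boldsymbol k)=n|\mathcal K|^{n-1}G$. This yields

$$G\big(1-\kappa(L)\kappa(\gamma)e^{-x}\big)\le(1+D/\gamma)\Delta.$$

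By (1), the bracket on the left is at least $1-\kappa(x)e^{-x}=v/x$. Therefore

$$Gv/x\le(1+D/\gamma)\Delta.\tag{12}$$

So far we have not used the sign of the penalties. As they are nonnegative, $U(0)\ge0$, and we may take $\Delta=\alpha v_T$. Letting $T\to\infty$ gives $G\to\ln(1+nD)$ and $v_T\to v$, which proves (8). The infimum over $\gamma>0$ of its denominator is $(\sqrt L+\sqrt D)^2$, which proves (9). ∎

*Proof of Theorem 1.* For $L=0$, let $D\to0$ in (9) and use (2). This proves part 1, so assume $L>0$.

Taking $D=L$ in (9) gives $\alpha^\star\ge f/4$. If $nL\le30$, then $n\le30f/\ln31<9f$, and (2) applies. If $nL>30$, Theorem 3 with $\ell=L/2$ gives

$$\alpha^\star\le1+\big(\sqrt2+\sqrt{8/\ln31}\big)^2f<1+9f.$$

This proves part 2.

If $n\varepsilon\to0$, then $nL\to0$ and $f\sim n$. Taking $D=\sqrt{L/n}$ in (9) gives $(1-o(1))n$, which matches (2).

If $\varepsilon$ is bounded and $n\varepsilon\to\infty$, then $nL\to\infty$ and $f\to\infty$. Taking $D=L/\ln(nL)$ gives the lower bound $(1-o(1))f$. For fixed $\eta\in(0,1)$, Theorem 3 with $\ell=(1-\eta)L$ gives the upper bound $(1+o(1))f/(1-\eta)$, because $1/L=o(f)$. Letting $\eta\to0$ proves part 3. ∎

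### D. Monetary Transfers

One might expect the loss to disappear if agents could pay in money. In this variant, $p_i$ may have either sign, and agents still minimize $\mathbb E[J_i(r_i)+p_i]$. The ratio is now measured by $\max_i\mathbb E[J_i(r_i)]$ alone. Let $\beta^\star(n,\varepsilon)\le\alpha^\star(n,\varepsilon)$ be the optimal ratio on $\mathcal J$.

**Theorem 5.** *With monetary transfers, the following hold:*

1. *for fixed $c\in(0,1)$, uniformly over $n^{-c}\le\varepsilon\le1/2$,*
$$\beta^\star(n,\varepsilon)=\Theta\Big(\frac{\ln n}{\varepsilon\ln(1/\varepsilon)}\Big);$$
2. *$\beta^\star(n,\varepsilon)=\Omega(n/\ln n)$ for $0\le\varepsilon\le1/n$;*
3. *deterministic mechanisms obey the lower bound (9), so their optimal ratio at $\varepsilon=0$ is exactly $n$.*

Thus, in the range of part 1, money improves the ratio by a factor of order $\ln(1/\varepsilon)$ and no more. The proof is in the Appendix.

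## III. Application in Fair Sensor Scheduling

### A. Problem Setup

We use the process model of [1]. Sensor $i$ observes

$$x_i(t+1)=A_ix_i(t)+w_i(t),\qquad y_i(t)=H_ix_i(t)+v_i(t).$$

The noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $\Sigma_i\succ0$. The pair $(A_i,H_i)$ is observable and $(A_i,\sqrt{Q_i})$ is controllable. The local Kalman filter is in steady state, with error covariance $\overline P_i$. The state dimension is public, and the matrices are private.

The scheduler chooses transmission times and penalties from the reported error curves alone. It does not inspect the packets. Each packet carries the sensor's forecasts for the steps up to its next transmission. The remote estimator releases the current forecast plus independent zero-mean noise whose covariance has trace $p_i$. The sensor's cost is the expected time-averaged squared error of this released estimate.

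### B. Single Sensor Error Curves

We drop the index $i$. The least possible mean-square error $\tau$ steps after a transmission is

$$c(\tau)=\operatorname{Tr}\Big(A^\tau\overline P(A^\tau)^\top+\sum_{j=0}^{\tau-1}A^jQ(A^j)^\top\Big).$$

It is nondecreasing in $\tau$. Kalman predictions attain it, so a sensor cannot gain by falsifying its packets.

At rate $r$, the fraction of time with age at least $k$ is at least $(1-kr)_+$. The randomized threshold policy of [1] attains this bound for all $k$ at once. Its error is

$$J(r)=c(0)+\sum_{k\ge1}\big(c(k)-c(k-1)\big)(1-kr)_+ .\tag{13}$$

We call these functions *sensor curves*. They belong to $\mathcal J$ and are constant for $r\ge1$, so rates above one can be replaced by one. With the added noise, the error is $J(r)+p$, as in Definition 1.

**Remark 1.** Irregular periodic schedules give the scheduler no further instrument. A schedule that spends a fraction $\pi_k$ of its time in gaps of length $k$ has rate $\sum_k\pi_k/k$ and error $\sum_k\pi_kJ(1/k)$. It is therefore equivalent to a random rate.

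**Lemma 2.** *Every function $\sum_{k=1}^d\delta_k(1-kr)_+$ with $\delta_k\ge0$ is a uniform limit of sensor curves of stable processes of dimension $d$.*

*Proof.* By perturbation, assume that all $\delta_k>0$. With $e_k$ the standard basis vectors, let $Ae_k=\sqrt{\delta_{k+1}/\delta_k}\,e_{k+1}$ for $k<d$, and $Ae_d=0$. Take $Q=\delta_1e_1e_1^\top$, $H=I$ and $\Sigma=\sigma^2I$. Observability and controllability hold. We have $\operatorname{Tr}(A^{k-1}Q(A^{k-1})^\top)=\delta_k$ for $k\le d$, $A^d=0$ and $\overline P\preceq\sigma^2I$. Now let $\sigma\to0$ in (13). ∎

We also use a rounding operation. Let $\mathcal P$ be an infinite set of positive integers containing $1$. Call $0$ and the numbers $1/k$, $k\in\mathcal P$, its *nodes*. *Node rounding* leaves nodes unchanged and replaces any other $r\in[0,1]$ by the lottery with mean $r$ on the two adjacent nodes. An agent with curve $J$ then incurs $J^{\mathcal P}(r)$, the linear interpolant of $J$ at the nodes. We extend this interpolant as a constant beyond $r=1$.

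### C. The Price of Truthfulness for Sensors

Let $\alpha_s(n,\varepsilon,R)$ be the optimal ratio when all true and reported curves are sensor curves, in the worst case over the state dimensions.

**Theorem 6.** *We have $\alpha_s(n,\varepsilon,R)\le\alpha^\star(n,\varepsilon)$. Moreover:*

1. *for fixed $R>0$, $\alpha_s/f\to1$ whenever $\varepsilon$ is bounded and $n\varepsilon\to\infty$;*
2. *for fixed $R>0$, $\alpha_s(n,0,R)=\Theta(n)$;*
3. *for every $n$, $\alpha_s(n,0,R)\to n$ as $R\to0$.*

*Proof.* The upper bound is immediate. For the lower bounds, we claim that

$$\alpha_s(n,\varepsilon,R)\ge\frac{\ln(1+nD)}{(L+2\omega+\gamma)(1+D/\gamma)}\tag{14}$$

whenever $D,\gamma,\omega>0$ satisfy

$$e^{L+2\omega+\gamma}(D+1/n)R\le\frac{\omega}{1+\omega}.\tag{15}$$

Put $R'=R/(1+\omega)$. Let $\mathcal H$ be the class of Theorem 4 for budget $R'$, with $L+2\omega$ in place of $L$. By (15), its curves vanish beyond $\omega/(1+\omega)$. Let $\mathcal P$ contain all positive integers, and write $\hat J=J^{\mathcal P}$. The interpolant of a hinge is a convex combination of the hinges at the adjacent nodes. By Lemma 2, each $\hat J$ with $J\in\mathcal H$ is therefore the uniform limit, as $d\to\infty$, of sensor curves $J^{(d)}$ of dimension $d$.

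Fix $\alpha>\alpha_s$. For each $d$, apply a truthful mechanism of ratio $\alpha$ to the curves $J^{(d)}$. For each profile, the rate distributions lie in the weakly compact set of probability measures on $[0,1]$, and the expected penalties are bounded. By Tychonoff's theorem, the outcomes converge along a subnet for all profiles simultaneously. The incentive, budget and ratio inequalities pass to the limit.

Now follow this limit mechanism by node rounding. The result is truthful on $\mathcal H$, with costs at most $\alpha V(\hat{\boldsymbol J};R)$. By (1), its expected total rate is at most $\kappa(L)R\le\kappa(L+2\omega)R'$.

A fair allocation for $(\boldsymbol J,R')$ can be chosen with all $r_i\le\omega/(1+\omega)$. Rounding $r_i$ up to a node gives at most $r_i/(1-r_i)\le(1+\omega)r_i$. Hence $V(\hat{\boldsymbol J};R)\le V(\boldsymbol J;R')$, and Theorem 4 gives (14).

For part 1, fix $\eta>0$ and take $\omega=\gamma=\eta L$ and $D=L/\ln(nL)$. Since $D+1/n=o(L)$, condition (15) eventually holds. Thus $\alpha_s\ge(1-o(1))f/(1+3\eta)$, and we let $\eta\to0$.

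For part 2, take $D=\gamma=1/n$ and $\omega=8R/n$. These satisfy (15) for large $n$, and (14) is then linear in $n$.

For part 3, any fixed $D,\gamma,\omega$ satisfy (15) for small $R$. Let $\omega$, then $\gamma$, then $D$ tend to zero in (14). ∎

### D. Constraints in Every Time Step

Definition 1 limits only the expected average number of transmissions. We now impose a limit in every step. Each sensor must receive exactly the service that its menu specifies, since a report-dependent improvement could create an incentive to lie. We use the standard packing of divisible periods from windows scheduling [19].

**Theorem 7.** *Suppose that a truthful mechanism on $\mathcal J$ has spare fraction $\varepsilon$ and ratio $\alpha$. Put $W=(1+\varepsilon)R$. Then there is a truthful randomized sensor scheduler with expected errors at most $\alpha V(\boldsymbol J;R)$ that makes at most $W+2\sqrt W+2$ transmissions in every step. In each realization, each sensor transmits periodically or not at all.*

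*Proof.* Let $m=\lceil\sqrt W\rceil$, and let $\mathcal P$ consist of the numbers $o2^j$ with $o<2m$ odd and $j\ge0$. This set contains $1,\dots,2m$, so $J^{\mathcal P}(r)=J(r)$ for $r\ge1/m$ by (13).

If $0<r<1/m$, choose $j$ with $m2^j\le1/r<2m2^j$. The period $2^j\lfloor2^{-j}/r\rfloor$ belongs to $\mathcal P$, and its rate lies in $[r,(1+1/m)r]$. Hence

$$V\big(\boldsymbol J^{\mathcal P};(1+1/m)R\big)\le V(\boldsymbol J;R).$$

Run the given mechanism on the curves $J_i^{\mathcal P}$ with budget $(1+1/m)R$, and apply node rounding. This is truthful and has the required errors. Its expected total rate is at most $(1+1/m)W$.

Incentives depend only on the marginal distributions of the rates, so we may choose their coupling. Couple each rate antithetically with the sum of the preceding rates. The sum of a nondecreasing and a nonincreasing function, each with oscillation at most one, has oscillation at most one. By induction, the total rate lies in an interval of length one. It is therefore at most $(1+1/m)W+1$.

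Group the realized periods by their odd parts, which gives at most $m$ groups. Within a group of total rate $\rho$, insert the sensors in order of increasing period. When a period $k$ is inserted, all earlier periods divide $k$. The existing load is then $k$-periodic with mean at most $\rho$, so some residue modulo $k$ has load at most $\rho$. Assign that residue to the new sensor. The load of the group never exceeds $\rho+1$.

The total load in any step is thus at most $(1+1/m)W+1+m\le W+2\sqrt W+2$. ∎

## IV. Numerical Example

Consider $n=10^4$ agents in the general problem. The upper bounds below come from Theorem 2 with $\eta=0.1$. The lower bounds come from (9), with $D=0.01$ for $\varepsilon=0.1$ and $D=0.04$ for $\varepsilon=1$.

| Spare fraction $\varepsilon$ | $L(\varepsilon)$ | Optimal ratio $\alpha^\star$ |
|---|---|---|
| $0$ | $0$ | $10^4$ |
| $0.1$ | $0.188$ | between $16$ and $69$ |
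| $1$ | $1.256$ | between $3.4$ and $11$ |

The two bounds approach each other slowly in ratio as $n$ grows. Even at this size, ten percent of spare bandwidth improves the optimal guarantee by a factor of more than $140$.

## V. Conclusion

We determined the price of truthfulness in max-min fair allocation of one divisible resource. It is $n$ without spare capacity and asymptotically $\ln n/L(\varepsilon)$ with a fixed spare fraction $\varepsilon>0$. In remote estimation, the latter ratio is attained by adding noise to the estimates, and it is optimal for linear Gaussian processes when packets are not audited.

With monetary transfers, randomization and no spare capacity, the optimal ratio lies between order $n/\ln n$ and $n$, and its exact order remains open. Deviations by coalitions, and schedulers that test reports against the transmitted data, are outside our model.

## Appendix: Proof of Theorem 5

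### A. Lower Bounds

Inequality (12) holds for transfers of either sign, with $U$ including the transfer. It remains to bound $U(J^s)-U(0)$ in a mechanism of ratio $\beta$. Lowering one agent's curve cannot raise the fair value. Within a run, every curve $J\le J^s$ therefore has $\mathbb E[J(r_i)]\le\beta v_T$ at its own outcome.

*1) Deterministic mechanisms.* Let $0\le t<U(J^s)-U(0)$. Let $(r,p)$ be the outcome for the curve $J=\min\{J^s,t\}$. Truthfulness gives

$$J(r)+p\le t+U(0)<U(J^s)\le J^s(r)+p.$$

Hence $J(r)=t$, so $t\le\beta v_T$. We may thus take $\Delta=\beta v_T$, and (9) follows as before. The VCG mechanism is deterministic, so this proves part 3.

*2) Randomized mechanisms.* An agent with curve $2J$ may report $J$. Thus $U(2J)\le U(J)+\beta v_T$ whenever $J\le J^s$. Since $J^s\le G$, we also have $U(2^{-q}J^s)\le U(0)+2^{-q}G$. For any integer $q\ge1$, we may therefore take

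$$\Delta=q\beta v_T+2^{-q}G.$$

Let $\varepsilon>0$, $D=\gamma=L$ and $q=\lceil\log_2(4+4/L)\rceil$. The last inequality in (1) is equivalent to $x-1+e^{-x}\ge x^2/(2+x)$. With $x=2L$, it gives $v\ge2L^2/(1+L)$, so $2^{-q}\le v/(8L)$. Substituting in (12) and letting $T\to\infty$ gives

$$\beta^\star(n,\varepsilon)\ge\frac{f(n,\varepsilon)}{8\lceil\log_2(4+4/L)\rceil}.$$

This proves the lower bound in part 1. Taking $\varepsilon=1/n$ and using monotonicity in $\varepsilon$ proves part 2.

### B. Upper Bound

Let $\ell=\ln(1+\varepsilon/2)$. If $\ell>1/16$, Theorem 1 suffices. Otherwise put

$$q=\big\lfloor\tfrac12\log_2(1/\ell)\big\rfloor\ge2,\qquad b=\lceil1/\ell\rceil,\qquad N=\ln(1+n)/\ell.$$

Use the ladder with $u=1$ and $a=R/n$, and let $\boldsymbol r^\circ$ be as in Lemma 1. Then

$$\sum_ig_{k(r_i^\circ)}\le(2e^\ell-1)R=(1+\varepsilon)R.\tag{16}$$

Fix an agent $i$. Write $P=P_i$ for the function (4), and put $k^\circ=k(r_i^\circ)\le N$. We use only rungs at which $P$ is finite. The increments $P(k+1)-P(k)$ are nondecreasing. They are at most $V$ for $k<k^\circ$ and at least $V$ for $k\ge k^\circ$.

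*1) The menu.* An item is a sequence of rung indices $\boldsymbol y=(y_1\ge\dots\ge y_q)$. It gives rate $g_{y_s}$ with probability $\pi_s$, where $\pi_s=2^{-s}$ for $s<q$ and $\pi_q=2^{1-q}$. Its price is

$$\frac1q\sum_{s=1}^qP(y_s)+Z(\boldsymbol y),\qquad Z(\boldsymbol y)=P(y_1)-P(\max\{y_q,y_1-b\}).$$

The surcharge $Z$ is nonnegative, nondecreasing in $y_1$ and nonincreasing in $y_q$. Among the best items, select one that minimizes $\sum_sy_s$.

*2) The expected rate.* By (16), it suffices to show that the expected rate is at most $g_{k^\circ}$. This is clear if $y_1\le k^\circ$, so suppose that $y_1>k^\circ$.

Put $\hat y_s=\min\{y_s,k^\circ\}$. The item $\hat{\boldsymbol y}$ is strictly worse than $\boldsymbol y$, by the selection rule. Its expected error exceeds that of $\boldsymbol y$ by at most $V$. Hence the price of $\boldsymbol y$ exceeds that of $\hat{\boldsymbol y}$ by less than $V$. Since $Z(\hat{\boldsymbol y})\le Z(\boldsymbol y)$, it follows that

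$$P(y_1)<P(k^\circ)+qV,\qquad y_1<k^\circ+q,\qquad y_q\le k^\circ.\tag{17}$$

If $y_q\ge y_1-b$, then $Z(\boldsymbol y)-Z(\hat{\boldsymbol y})=P(y_1)-P(k^\circ)\ge V$, a contradiction. Thus $y_q<y_1-b$, and

$$\sum_s\pi_se^{\ell(y_s-k^\circ)}\le e^{\ell q}\big(1-\pi_q(1-e^{-1})\big)\le\exp(\ell q-2^{-q})\le1.$$

The last step uses $\ell\le4^{-q}$. By the definition of the rungs, $\sum_s\pi_sg_{y_s}\le g_{k^\circ}$.

*3) The expected error.* Let $E=\sum_s\pi_sJ_i(g_{y_s})$. Compare $\boldsymbol y$ with the shifted item

$$\boldsymbol y'=(\max\{y_1,k^\circ\},y_1,\dots,y_{q-1}).$$

Its expected error is at most $V/2+E/2$, because $J_i(g_{y_1'})\le V$ and $J_i(g_{y_{q-1}})\le J_i(g_{y_q})$.

We have $P(y_1')\le(N+q)V$, using (17) if $y_1>k^\circ$. If $y_1\ge k^\circ$, then $Z(\boldsymbol y')\le Z(\boldsymbol y)$, and otherwise $Z(\boldsymbol y')\le bV$. The price therefore rises by at most $(N/q+1+b)V$. Since $\boldsymbol y$ is a best item,

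$$E\le V/2+E/2+(N/q+1+b)V.$$

Hence $E\le(3+2N/q+2b)V$. For $1/n\le\varepsilon\le1/2$, this ratio is $O(\ln n/(\varepsilon\ln(1/\varepsilon)))$, which completes part 1. ∎
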